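# How Many Alternative Paths Does a Train Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many alternative paths must be fixed in advance for each of $k$ trains so that every subset of the trains can later be routed in almost as few rounds as with unrestricted paths. The network is an undirected plane graph with distinct terminals on the outer face. If the terminals are separated, polynomially many paths per train lose at most a factor of 2, and any smaller factor requires exponentially many in the worst case. If the terminals are sorted, polynomially many paths lose a factor of $1+\eta$, up to rounding, for every fixed $\eta>0$, while losing nothing requires exponentially many. For arbitrary terminals on the outer face, polynomially many paths lose at most a factor of 4. In all three cases, a constant factor requires $k^{\Omega(1)}$ paths in the worst case.

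**Keywords and phrases** vertex disjoint paths, planar graphs, railways, routing in rounds, semi-oblivious routing

## 1 Introduction

We consider the problem of designing lists of alternative paths for trains. In the dispatching model of Flier, Mihalák, Schöbel, Widmayer and Zych [5], a station is a plane graph, a train is a pair of terminals, and each train has a list of permitted paths. A dispatcher selects one path per train and groups the trains into rounds, such that the paths of each round are vertex disjoint.

In that model the lists belong to the input. However, somebody has to write them, and has to do so before it is known which trains will compete for the tracks. A short list may then omit exactly the path that a good schedule needs. How long must the lists be if they are to serve every subset of the trains?

For sorted and for separated terminals we find a sharp threshold. Up to a certain number of rounds, exponentially long lists are necessary. With one more round, polynomially long lists suffice, and their length does not depend on the size of the network.

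### 1.1 Related Work

Selecting train routes from given sets was studied by Kroon, Romeijn and Zwaneveld [8], and for plane graphs in [5]. The latter paper shows that minimizing the number of rounds is APX-hard for sorted terminals. It also gives a $p$-approximation for separated terminals and lists of length $p$. These results measure a schedule against the best schedule that uses the same lists.

Choosing candidate paths before the demand is known is called semi-oblivious routing. It has been studied mainly with congestion as the objective. Hajiaghayi, Kleinberg and Leighton [6] show that polynomially many paths do not give a constant competitive ratio on grids with unrestricted terminals. Zuzic, Haeupler and Roeyskoe [11] obtain a polylogarithmic ratio with logarithmically many paths in every graph. Such guarantees do not bound the number of rounds: $k$ pairwise crossing paths can have congestion 2 and still need $k$ rounds. We are not aware of earlier bounds on the list length needed for routing in rounds.

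For unrestricted paths with terminals on one face, Robertson and Seymour [9] characterize the sets that fit into one round. Chuzhoy, Kim and Li [3] approximate the largest such set within $O(\log k)$. There the paths are computed after the set of trains is known.

We borrow several ideas. Obtaining planar flows from distances between faces is classical [7]. Our rounded counters are modeled on the sliding window counters of Datar, Gionis, Indyk and Motwani [4]. The block partition in Lemma 6 is a smooth histogram in the sense of Braverman and Ostrovsky [2]. Theorem 2 uses the light edge argument of Sleator and Tarjan [10]. Its hard sets are random on many scales, as are those for monotone minimal perfect hashing in [1].

### 1.2 Problem Definition

An instance consists of a connected undirected plane graph $G$ and $k\ge2$ *trains*. Train $e$ has terminals $s_e,t_e$. All $2k$ terminals are distinct and lie on the outer face. Following [5], we distinguish three types according to the counterclockwise order of the terminals:

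- **Out:** the order is arbitrary.
- **Sep:** the order is $s_1,\dots,s_k,t_{\pi(1)},\dots,t_{\pi(k)}$ for a permutation $\pi$.
- **Sort:** the order is $s_1,\dots,s_k,t_k,\dots,t_1$.

A *list system* $\mathcal P$ assigns to each train $e$ a set $\mathcal P_e$ of $s_e$-$t_e$-paths. Its *length* is $\max_e|\mathcal P_e|$. For a set $S$ of trains, $R(S)$ is the minimum number of rounds needed for $S$ with arbitrary paths, and $R_{\mathcal P}(S)$ is the minimum with paths from $\mathcal P$.

**List Design Problem (L-VDP):** Given integers $1\le r\le q$, find a short list system that is *$(r,q)$-sufficient*, meaning that $R(S)\le r$ implies $R_{\mathcal P}(S)\le q$ for every $S$.

For a type $X$, let $p_X(k;r,q)$ be the least $p$ such that every instance of type $X$ with at most $k$ trains has an $(r,q)$-sufficient system of length at most $p$. Storing an optimal schedule for every $S$ shows that $p_X(k;r,q)\le2^{k-1}$. Logarithms are binary.

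### 1.3 Overview of the paper

Section 2 contains the lower bounds, and Section 3 the constructions. Table 1 collects the results. The classification is complete for Sort and Sep. For Out, a range of values of $q$ remains open.

| | $2^{\Theta(k)}$ | $k^{\Theta(1)}$ | open |
|---|---|---|---|
| Sort | $q=r$ | $q\ge r+1$ | none |
| Sep | $r\le q<2r$ | $q\ge2r$ | none |
| Out | $r\le q<2r$ | $q\ge4r$ | $2r\le q<4r$; at most $k^{O(\log k)}$ if $q\ge3r$ |

**Table 1** Growth of $p_X(k;r,q)$ for fixed $r$ and $q$.

## 2 L-VDP: Lower Bounds

In this section we first show that lists must be exponentially long below the thresholds. We then show that no constant number of rounds allows lists of length $k^{o(1)}$.

Both proofs use a property of square grids: any $m$ vertices of the first column can be joined to any $m$ vertices of the last column by disjoint paths, preserving their order. This follows from Menger's theorem. Indeed, fewer than $m$ vertices miss some column, the row of some start vertex, and the row of some end vertex.

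### 2.1 L-VDP-Sort and L-VDP-Sep: Below the threshold

▶ **Theorem 1.** *Let $n=\lfloor (k-r)/(2r)\rfloor\ge1$. Then $p_{\rm Sort}(k;r,r)\ge2^n$ and $p_{\rm Sep}(k;r,2r-1)\ge2^n$.*

**Proof.** A *triangle* has vertices $(j,i)$ for $0\le i\le j\le n$. For $j<n$, vertex $(j,i)$ is adjacent to $(j+1,i)$ and $(j+1,i+1)$. Column $j$ consists of $(j,0),\dots,(j,j)$, from top to bottom. We join column $n$ by a matching to consecutive vertices in the first column of a large square grid. Sources are pendant vertices attached to the $2n+1$ *entrances* $(j,0)$ and $(j,j)$. Targets lie in the last column of the grid.

A vector $x\in\{0,1\}^n$ selects the entrance $(0,0)$ and, for each $j\ge1$, the entrance $(j,0)$ if $x_j=1$ and $(j,j)$ otherwise. Consider disjoint paths for one train from each selected entrance. Exactly $j+1$ of these trains enter in columns $0,\dots,j$. All of them must visit column $j$, so each uses exactly one of its vertices.

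If $x_j=1$, the new train occupies $(j,0)$. Going from top to bottom, this forces the steps $(j-1,i)\to(j,i+1)$ for all $i$. If $x_j=0$, the steps $(j-1,i)\to(j,i)$ are forced. Hence *the path through $(0,0)$ determines $x$*. Conversely, these steps give disjoint paths, which extend through the grid if the targets are ordered like the sources.

For Sort, take one triangle, attach $r$ sources to each entrance, and sort the targets. The set $S_x$ of all trains at selected entrances has $R(S_x)\le r$. In any schedule of $S_x$ with $r$ rounds, each round contains one train from each selected entrance. Thus a fixed train at $(0,0)$ needs a different path for every $x$.

For Sep, attach $r$ triangles to the grid, one below the other, with one source per entrance. Order the targets so that the order within each triangle is preserved and the order of the triangles is reversed. Trains of different triangles then have alternating terminals and never share a round.

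Suppose that all lists are shorter than $2^n$. Then each triangle has a vector $x$ whose trains cannot be routed in one round from the lists. The union $S$ of these $r$ sets has $R(S)\le r$ and $R_{\mathcal P}(S)\ge2r$. ◀

### 2.2 L-VDP-Sort: Any constant number of rounds

▶ **Theorem 2.** *Let $q,n\ge1$, $\beta=\lceil\log 4q\rceil$ and $m=32q\beta$. There is a sorted instance with $k=2^{2mn}$ trains in which every $(1,q)$-sufficient system has length at least $k^{1/(32qm)}$.*

**Proof.** Place two $k\times k$ grids side by side and connect them by $W=2^{mn}$ horizontal edges. The sources form the leftmost column and the targets form the rightmost column, in sorted order. Any $W$ trains can be routed in one round.

Name the trains by the bit strings of length $2mn$, and the connecting edges by those of length $mn$, both from top to bottom. The *position* of a path is its topmost connecting edge. Within a round, positions strictly increase with the names of the trains, because a vertical line through the connecting edges meets the upper of two disjoint paths first.

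Fix a $(1,q)$-sufficient system of length $p$, and let $L_e$ be the set of positions of the paths in $\mathcal P_e$. We read a string $z$ of length $mn$ as $n$ *digits* $z_1,\dots,z_n$ of $m$ bits each. For a sequence $\sigma$ of fewer than $n$ digits, let $H(e,\sigma)$ be a most frequent next digit among the strings of $L_e$ that begin with $\sigma$. If there are none, choose it arbitrarily. A string $z\in L_e$ *deviates at* $i$ if $z_i\ne H(e,z_{<i})$. A deviation at least halves the number of strings of $L_e$ that share the current prefix. So $z$ deviates at most $\log p$ times.

*A random set of trains.* View the trains as the leaves of a binary tree, and divide its levels into $n$ groups of $2m$ consecutive levels. Choose $u_1,\dots,u_n\in\{0,\dots,m\}$ independently and uniformly. In group $i$, call the levels $u_i+1,\dots,u_i+m$ *branching*. Starting from the root, retain both children of each retained node if they are on a branching level. Otherwise retain one child, chosen independently and uniformly.

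The retained leaves form a set $S$ of $W$ trains. Fix a schedule with at most $q$ rounds from the lists for each possible $S$. Let $\psi(y)$ be the train of rank $y\in\{0,1\}^{mn}$ in $S$, and let $z(y)$ be its position in this schedule.

Choose $y$ uniformly and put $e=\psi(y)$. Independently for each $i$, choose $j_i\in\{1,\dots,m\}$ uniformly. Obtain $y^i$ from $y$ by redrawing uniformly the last $j_i$ bits of digit $i$ and all later digits. Put $f_i=\psi(y^i)$ if digit $i$ has changed, and $f_i=\bot$ otherwise.

For digits $\alpha,\alpha'$, let $\Delta(\alpha,\alpha')$ be the least $j\ge0$ such that they agree outside their last $j$ bits. For a position $z$, let $A_i(z)$ be the event
$$f_i\ne\bot\quad\text{and}\quad j_i-\beta<\Delta\big(z_i,H(f_i,z_{<i})\big)\le j_i .$$
Let $K(z)$ count the indices $i$ for which $A_i(z)$ holds. We estimate $\mathbb E\,K(z(y))$ in two ways.

*Upper estimate.* For every choice of the $u_i$, the train $e$ is uniform. So, given $e$, the $u_i$ remain independent and uniform. The root path of $f_i\neq\bot$ leaves that of $e$ in group $i$. Different $i$ therefore use disjoint subtrees, and the pairs $(j_i,f_i)$ are independent given $e$.

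Given $e$ and $j_i$, each of the $2m$ levels of group $i$ is the level of departure with probability at most $1/(m+1)$, since $u_i$ is uniform. Given this level as well, $f_i$ is a uniform leaf of the corresponding subtree, regardless of $j_i$. Each value of $\Delta$ is accepted by at most $\beta$ values of $j_i$. Hence, for fixed $z$,
$$\Pr[A_i(z)\mid e]\le \frac{2m}{m+1}\cdot\frac{\beta}{m}\le\frac{2\beta}m .$$
Summing over $z\in L_e$ gives $\mathbb E\,2^{K(z(y))}\le p(1+2\beta/m)^n$. By Jensen's inequality,
$$\mathbb E\,K(z(y))\le\log p+3n\beta/m. \tag{1}$$

*Lower estimate.* Fix $S$, $i$ and $j_i=j$, and let $M=2^{j+m(n-i)}$. Cut the ranks, and also the positions, into consecutive intervals of length $M$. Then $y^i$ is uniform in the interval of $y$.

Classify the ranks by round, rank interval and position interval. Positions increase within a round, so at most $2qW/M$ classes are nonempty. By the Cauchy–Schwarz inequality, $y$ and $y^i$ lie in the same class with probability at least $1/(2q)$. In that case $z(y)$ and $z(y^i)$ share their first $i-1$ digits, and their $i$-th digits have $\Delta\le j$. So $A_i(z(y))$ holds unless one of the following occurs:

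1. $f_i=\bot$. This has probability $2^{-j}$, which is at most $1/m$ on average over $j$.
2. The two trains share a round, and their positions share an aligned interval of length $M2^{-\beta}\ge1$. Positions in a round are distinct, so this has probability at most $2^{-\beta}\le1/(4q)$.
3. $z(y^i)$ deviates at $i$ in the list of $\psi(y^i)$. As $y^i$ is uniform, these probabilities sum over $i$ to at most $\log p$.

Thus $\mathbb E\,K(z(y))\ge n(1/(4q)-1/m)-\log p$. Together with (1), this gives
$$2\log p\ge n\Big(\frac1{4q}-\frac{4\beta}m\Big)=\frac n{8q}.$$
The theorem follows from $n=(\log k)/(2m)$. ◀

## 3 L-VDP: Constructing the Lists

In this section we route a given set $S$ in such a way that the path of each train is determined by only $O(\log k)$ bits of information about $S$. The list of a train then consists of the paths obtained from all bit strings of that length. We first develop the tools, then treat Sep and Sort, and finally Out.

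### 3.1 Gaps, offsets and counters

By adding pendant edges, we may assume that the terminals have degree one and are the only points of $G$ on the boundary of a disc containing $G$. They cut the boundary into $2k$ arcs, called *gaps*. We number the gaps $0,\dots,2k-1$ counterclockwise, and give gap $0$ the second name $2k$. The terminals of train $e$ separate an interval $I_e=[l_e,h_e]\subseteq[1,2k-1]$ of gaps from gap $0$. Train $e$ *separates* two gaps if exactly one of them lies in $I_e$.

Faces are taken within the disc, and we identify a gap with its face. Let $d(F,F')$ be half the distance between faces $F$ and $F'$ in the vertex–face incidence graph. Since $G$ is connected and consecutive gaps share a terminal, distinct gaps satisfy $1\le d(a,b)\le k$. For sets of gaps, $d(A,B)$ denotes the minimum distance.

▶ **Lemma 3.**
*(a) If $R(S)\le r$, at most $r\,d(a,b)$ trains of $S$ separate $a$ and $b$. If $R(S)\le1$, any two intervals $I_e$, $e\in S$, are nested or disjoint.*

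*(b) Let $A$ and $B$ be intervals of gaps with $\max A<\min B$, and let $B'$ be a nonempty suffix of $B$. If $A'$ is a nonempty prefix of $A$, then*
$$d(A',B')-d(A,B')\le d(A',B)-d(A,B).$$
*If $A'$ is a nonempty suffix of $A$, the reverse inequality holds.*

**Proof.** (a) Some curve from $a$ to $b$ meets $G$ in only $d(a,b)$ vertices, and every separating train uses one of them. Paths with alternating terminals intersect.

(b) If $a_1<a_2<b_1<b_2$, then shortest $a_1$-$b_1$- and $a_2$-$b_2$-paths in the incidence graph meet, by planarity. Exchanging their tails gives
$$d(a_1,b_2)+d(a_2,b_1)\le d(a_1,b_1)+d(a_2,b_2).\tag{2}$$

For a prefix, let $(a_1,b_1)$ attain $d(A',B)$ and let $(a_2,b_2)$ attain $d(A,B')$. If $b_1\in B'$ or $a_2\in A'$, one pair lies in $A'\times B'$ and the other in $A\times B$, which proves the claim. Otherwise (2) applies and proves it.

For a suffix, let $(a_1,b_1)$ attain $d(A,B)$ and let $(a_2,b_2)$ attain $d(A',B')$. If $a_1\in A'$ or $b_1\in B'$, one pair lies in $A'\times B$ and the other in $A\times B'$. Otherwise (2) applies. ◀

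A *wall* of $e$ is a pair $(a,b)$ with $a\in I_e$ and $b\in[0,2k]\setminus I_e$. An *offset function* for $e$ assigns to each wall an integer $\rho_e(a,b)$ with $0\le\rho_e(a,b)<d(a,b)$. The next lemma allows us to treat every wall separately.

▶ **Lemma 4.** *From $e$ and an offset function $\rho_e$ one can compute an $s_e$-$t_e$-path $P(\rho_e)$ in polynomial time, such that $P(\rho_e)$ and $P(\rho_f)$ are disjoint in each of the following cases:*

*(i) $I_e\subset I_f$, and $\rho_f>\rho_e$ on all common walls;*

*(ii) $I_e\cap I_f=\emptyset$, and $\rho_e(a,b)+\rho_f(b,a)\le d(a,b)-2$ for all $a\in I_e$, $b\in I_f$.*

**Proof.** Put $\rho_e(a)=\min_b\rho_e(a,b)$. Let $U_e$ be the set of faces $F$ with $d(a,F)\le\rho_e(a)$ for some $a\in I_e$. A gap lies in $U_e$ exactly if it lies in $I_e$.

Consider the edges that have a face of $U_e$ on exactly one side. Every nonterminal meets an even number of them, and the only terminals that meet one are $s_e$ and $t_e$. So these edges contain an $s_e$-$t_e$-path, and we choose one as $P(\rho_e)$. Each of its vertices touches a face in $U_e$ and a face outside $U_e$.

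In case (i), $\rho_f(a)\ge\rho_e(a)+1$ for all $a\in I_e$. Hence all faces at a vertex of $P(\rho_e)$ lie in $U_f$, and the vertex is not on $P(\rho_f)$. In case (ii), a common vertex would give $a\in I_e$ and $b\in I_f$ with $d(a,b)\le\rho_e(a)+1+\rho_f(b)\le d(a,b)-1$. ◀

Fix a rational $0<\varepsilon\le1/2$. Let $g(w)$ be the largest power of two that is at most $\max\{1,\varepsilon w\}$. For integers $t$ and $1\le N\le w$, define the *rounded counter*
$$\langle N\rangle_{t,w}=\min\{x\ge N:\ x\equiv t \pmod{g(w)}\}.$$

▶ **Lemma 5.**
*(a) $N\le\langle N\rangle_{t,w}\le N+\varepsilon w$.*

*(b) For fixed $t$ and $w$, the counter takes $O(1/\varepsilon)$ values.*

*(c) If $N'>N$ and $w'\ge w$, then $\langle N'\rangle_{t+1,w'}\ge\langle N\rangle_{t,w}+1$.*

**Proof.** Parts (a) and (b) follow from $\varepsilon w/2<g(w)\le1+\varepsilon w$. For (c), note that $g(w)$ divides $g(w')$. So $\langle N'\rangle_{t+1,w'}-1$ is at least $N$ and is congruent to $t$ modulo $g(w)$. ◀

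A *description* of a function on the walls of $e$ is a bit string from which a fixed polynomial time procedure computes the function. The procedure knows the instance and $e$, but not $S$.

### 3.2 L-VDP-Sep and L-VDP-Sort: Nested trains

▶ **Lemma 6.** *Let $1\le r\le k$, let $c$ be a gap, and let $e_1,\dots,e_m$ be trains with $c\in I_{e_1}\subset\dots\subset I_{e_m}$. Suppose that any two gaps $a,b$ are separated by at most $r\,d(a,b)$ of them. Then there are functions $\lambda_i$ on the walls of $e_i$ such that*

- *$1\le\lambda_i(a,b)\le(1+3\varepsilon)\,r\,d(a,b)$;*
- *$\lambda_{i+1}\ge\lambda_i+1$ on common walls;*
- *each $\lambda_i$ has a description of $O(\varepsilon^{-2}\log k)$ bits.*

**Proof.** Write $\delta=r\,d$ and $I_{e_i}=[l_i,h_i]$. The description of $\lambda_i$ starts with $r$, $c$ and $i$. We treat the walls $(a,b)$ with $b>h_i$; those with $b<l_i$ are symmetric. A common wall of two trains falls into the same case below for both.

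*Case 1: $a\ge c$.* For $c\le a\le x<2k$, put
$$D_x(a)=\delta([c,a],[x+1,2k]).$$
This number lies in $[1,k^2]$, is nonincreasing in $a$, and is nondecreasing in $x$. Call an interval $[\alpha,a]$ *flat at $x$* if $D_x(\alpha)\le(1+\varepsilon)D_x(a)$. It is then also flat at every $y>x$, since Lemma 3(b) gives
$$D_y(\alpha)-D_y(a)\le D_x(\alpha)-D_x(a)\le\varepsilon D_y(a).$$

For $x=c,c+1,\dots$ we build a partition $\Pi_x$ of $[c,x]$ into flat blocks. Add the block $\{x\}$ to the previous partition. Then repeatedly merge the first two adjacent blocks whose union is flat at $x$, as long as there are such blocks. In the end $D_x$ drops by a factor of more than $1+\varepsilon$ across any two adjacent blocks. So $\Pi_x$ has $O(\varepsilon^{-1}\log k)$ blocks. These partitions do not depend on the chosen trains.

Let $\alpha$ be the first gap of the block of $\Pi_{h_i}$ that contains $a$. Put $w=D_{h_i}(\alpha)$ and $N=|\{j\le i:h_j\ge\alpha\}|$. The trains counted by $N$ separate $[c,\alpha]$ from $[h_i+1,2k]$, so $1\le N\le w$. Define
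$$\lambda_i(a,b)=\langle N\rangle_{i,w}.$$
By flatness, $\lambda_i(a,b)\le(1+\varepsilon)^2D_{h_i}(a)\le(1+3\varepsilon)\delta(a,b)$.

When we pass from $i$ to $i+1$, the gap $\alpha$ does not increase. So $N$ increases and $w$ does not decrease, and Lemma 5(c) gives the required increment. By Lemma 5(b), it suffices to store $O(\log(1/\varepsilon))$ bits per block.

*Case 2: $a<c$.* For $x>c$ put $E(a,x)=\delta([a,c],[x,2k])$, which is nondecreasing in both arguments. For $h_i<x\le2k$, put
$$w_i(x)=E(l_i,x),\qquad N_i(x)=|\{j\ge i:h_j<x\}|.$$
The trains counted here separate $[l_i,c]$ from $[x,2k]$, so $1\le N_i(x)\le w_i(x)$. Let $M_i(x)=\langle N_i(x)\rangle_{-i,\,w_i(x)}$, and define
$$\lambda_i(a,b)=\min_{h_i<x\le2k}\big[(1+2\varepsilon)E(a,x)-M_i(x)+1\big].\tag{3}$$

Every term is at least 1, because $M_i(x)\le(1+\varepsilon)w_i(x)\le(1+\varepsilon)E(a,x)$. The term for $x=b$ is at most $(1+2\varepsilon)\delta(a,b)$. For $x>h_{i+1}$ we have $N_i(x)=N_{i+1}(x)+1$ and $w_i(x)\ge w_{i+1}(x)$. Lemma 5(c) gives $M_i(x)\ge M_{i+1}(x)+1$, and hence $\lambda_{i+1}\ge\lambda_i+1$.

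It remains to describe $\lambda_i$. Let $x_0=h_i+1$ and $w=w_i(x_0)$. The suffix case of Lemma 3(b) gives
$$E(a,x)-E(a,x_0)\ge w_i(x)-w.$$
So the term for $x$ in (3) exceeds the term for $x_0$ by at least
$$(1+2\varepsilon)(w_i(x)-w)-(1+\varepsilon)w_i(x)\ \ge\ \varepsilon w_i(x)-2w .$$
Thus only the $x$ with $w\le w_i(x)\le2w/\varepsilon$ matter, and this set is determined by the instance, $e_i$, $c$ and $r$.

For these $x$, the number $g(w)$ divides $g(w_i(x))$. Hence $M_i(x)$ can be computed from the least integer that is at least $N_i(x)$ and congruent to $-i$ modulo $g(w)$. This integer is nondecreasing in $x$. It takes $O(\varepsilon^{-2})$ values, since $N_i(x)\le2w/\varepsilon$ and $g(w)>\varepsilon w/2$. We store each value together with the first $x$ at which it occurs. ◀

▶ **Theorem 7.** *For every instance of type Sep, one can compute in polynomial time a list system of length $k^{O(1)}$ with $R_{\mathcal P}(S)\le2R(S)$ for all $S$.*

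**Proof.** It suffices to route every $S$ with $R(S)=1$ in two rounds. Let gap $0$ precede $s_1$. Then all intervals contain gap $k$. By Lemma 3(a), we may apply Lemma 6 to $S$ with $r=1$ and $\varepsilon=1/3$.

The functions $\rho_i=\lceil\lambda_i/2\rceil-1$ are offset functions. Put $e_i$ into round $i\bmod2$. A common wall of two trains is also a wall of all trains between them. So Lemma 4(i) shows that the paths of each round are disjoint.

To build $\mathcal P_e$, enumerate all descriptions of the length given by Lemma 6. Whenever one yields an offset function $\rho$ for $e$, include $P(\rho)$. ◀

▶ **Theorem 8.** *Fix a rational $0<\eta\le1$. For every instance of type Sort, one can compute in polynomial time a list system of length $k^{O(1/\eta^2)}$ with $R_{\mathcal P}(S)\le\lceil(1+\eta)R(S)\rceil$ for all $S$.*

**Proof.** With the same numbering of the gaps, all intervals are now nested. Apply Lemma 6 to the whole set $S$, with $r=R(S)$ and $\varepsilon=\eta/3$. For $q=\lceil(1+\eta)r\rceil$, give $e_i$ the offset function $\lceil\lambda_i/q\rceil-1$ and the round $i\bmod q$. Conclude as in Theorem 7. ◀

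### 3.3 L-VDP-Out: Terminals on the outer face

For general terminals, the intervals of a round form a forest under inclusion. A train may then belong to many chains, and we cannot afford a description for each. We use Lemma 6 for at most one chain per train, and handle its remaining walls with $O(\log k)$ counters.

▶ **Theorem 9.** *For every instance of type Out, one can compute in polynomial time a list system of length $k^{O(1)}$ with $R_{\mathcal P}(S)\le4R(S)$ for all $S$.*

**Proof.** Again it suffices to consider $R(S)=1$. Put $\varepsilon=1/18$. The *depth* $n_e$ of $e\in S$ is the number of $f\in S$ with $I_e\subseteq I_f$. Train $e$ gets the round $n_e\bmod4$.

Fix gaps $a<b$, and write $d=d(a,b)$ and $\Lambda=(1+3\varepsilon)d=7d/6$. Order the trains of $S$ that separate $a$ and $b$ *from $a$ to $b$*: first those whose intervals contain $a$, by increasing size, then those whose intervals contain $b$, by decreasing size. Let $X_e$ be the side of $e$ that contains $a$, that is, $I_e$ or $[0,2k]\setminus I_e$. The sets $X_e$ increase along this order. Since the terminals are distinct, the sets $X_e\cap[a,b]$ increase strictly.

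Let $J$ be the smallest dyadic interval $[j2^t,(j+1)2^t-1]$ that contains $a$ and $b$. Let $J^-\ni a$ and $J^+\ni b$ be its halves, restricted to $[0,2k]$. Call a separating train

- *early* if $X_e\cap J^+=\emptyset$;
- *late* if $J^-\subseteq X_e$;
- *middle* if it is neither early nor late.

The early trains form an initial segment of the order, and the late trains form a final segment. For each class we define numbers $\mu_e\in[1,\Lambda]$ that increase by at least 1 from each train of the class to the next.

*Middle trains.* The interval of a middle train meets both $J^-$ and $J^+$ and contains neither. So it lies in $J$. Let $C_J$ be the set of all trains of $S$ whose intervals lie in $J$ and meet both halves. These intervals contain $c=\max J^-$, so they are nested. Apply Lemma 6 to $C_J$ with $r=1$.

Because they are nested, either all middle intervals contain $a$ or all contain $b$. In the first case put $\mu_e=\lambda_e(a,b)$. In the second put $\mu_e=\Lambda+1-\lambda_e(b,a)$.

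*Late trains.* Put $Y_e=J^+\setminus X_e$ and $w_e=d(J^-,Y_e)\le d$. Let $N_e$ be the number of trains of $S$ that have $J^-$ on one side and $Y_e$ on the other. Lemma 3(a) gives $1\le N_e\le w_e$. Define
$$\mu_e=\begin{cases}\langle N_e\rangle_{-n_e,\,w_e}&\text{if }a\in I_e,\\ \langle N_e\rangle_{n_e,\,w_e}+\varepsilon d&\text{if }b\in I_e.\end{cases}$$
Then $1\le\mu_e\le\Lambda$.

Let $f$ be the successor of $e$. Since $Y_f\subsetneq Y_e$, we have $w_f\ge w_e$. Every train counted in $N_e$ is counted in $N_f$, and $f$ is counted only in $N_f$. So $N_f>N_e$. If $I_e$ and $I_f$ both contain $a$, then $n_f=n_e-1$. If both contain $b$, then $n_f=n_e+1$. In either case Lemma 5(c) gives $\mu_f\ge\mu_e+1$. In the remaining case, $\mu_f\ge N_e+1+\varepsilon d\ge\mu_e+1$ by Lemma 5(a).

Here $X_e$ is simply the side of $e$ that contains $J^-$. So, for the given $S$, the counter depends only on $e$ and $J$, and not otherwise on $a$ and $b$. The number $w_e$ does not depend on $S$ at all.

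*Early trains.* Exchange the roles of $(a,J^-)$ and $(b,J^+)$ in the construction for late trains. This gives numbers $\mu'_e\in[1,\Lambda]$ that increase from $b$ to $a$. Put $\mu_e=\Lambda+1-\mu'_e$.

*Offsets.* Let $\tau_e$ be $\mu_e$ for early trains, $\Lambda+\mu_e$ for middle trains, and $2\Lambda+\mu_e$ for late trains. A train that is both early and late is treated as early. The numbers $\tau_e$ lie in $[1,7d/2]$ and increase by at least 1 at each step from $a$ to $b$.

If $d\le4$, all offsets on $(a,b)$ and $(b,a)$ are zero. If $d\ge5$, put
$$\rho_e(a,b)=\Big\lfloor\frac{\tau_e-1}4\Big\rfloor\ \text{ if }a\in I_e,\qquad \rho_e(b,a)=\Big\lfloor\frac{7d/2-\tau_e}4\Big\rfloor\ \text{ if }b\in I_e .$$
These values lie in $[0,d)$. Doing this for all $a<b$ defines an offset function for every train of $S$.

We check the conditions of Lemma 4. Let $I_e\subset I_f$ with $e$ and $f$ in the same round, and consider a common wall. Their depths differ by at least 4, so at least five trains separate its two gaps. Hence $d\ge5$ and $|\tau_e-\tau_f|\ge4$, and $f$ has the larger offset. This is condition (i).

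Now let $I_e$ and $I_f$ be disjoint, with $a\in I_e$, $b\in I_f$ and $a<b$. Then $d\ge2$, so (ii) holds if $d\le4$. If $d\ge5$, then $\tau_f\ge\tau_e+1$ gives
$$\rho_e(a,b)+\rho_f(b,a)\le\frac{7d/2-2}{4}<d-1 .$$
The left side is an integer, so (ii) holds again.

*Descriptions.* A train $e$ belongs to at most one set $C_J$. We store $n_e$ and the description of $\lambda_e$ for that set. Every $J$ that arises from a wall of $e$ contains $l_e$ or $h_e$, so there are $O(\log k)$ such intervals. For each of them we store the early and the late counter, where defined. By Lemma 5(b) this takes $O(1)$ bits per interval.

The class of $e$ on a wall does not depend on $S$. So these $O(\log k)$ bits determine $\rho_e$, and we obtain the lists by enumeration as in Theorem 7. ◀

By Theorem 1, the factor 4 cannot be replaced by a factor below 2. We do not know the best factor for lists of polynomial length. Somewhat longer lists give the factor 3.

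▶ **Remark.** Every instance of type Out has a list system of length $k^{O(\log k)}$ with $R_{\mathcal P}(S)\le3R(S)$ for all $S$.

**Proof.** Let $R(S)=1$ and $\varepsilon=1/5$, and use the rounds $n_e\bmod3$. For a wall $(a,b)$ of $e$, let $N$ count the $f\in S$ with $I_e\subseteq I_f$ and $b\notin I_f$. Then $1\le N\le d=d(a,b)$. Put
$$\rho_e(a,b)=\big\lfloor\big(6d/5-\langle N\rangle_{n_e,N}\big)/3\big\rfloor\in[0,d).$$
Passing to the next smaller interval with this wall increases both $N$ and $n_e$ by one. So Lemma 5(c) gives condition (i) of Lemma 4. In case (ii) we have $d\ge2$, and the two offsets sum to at most $2(6d/5-1)/3<d-1$.

The counter does not depend on $a$, and it is monotone in $b$ on each side of $I_e$. It takes $O(1)$ values for each value of $g(N)$, hence $O(\log k)$ values in total. So $O(\log^2k)$ bits describe it. ◀

▶ **Corollary 10.** *For fixed $1\le r\le q$, the function $p_X(k;r,q)$ grows as stated in Table 1.*

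**Proof.** Sorted instances are separated, and separated instances are of type Out. Theorem 1 and the bound $2^{k-1}$ give the exponential entries. The upper bounds in the other entries follow from Theorem 7, Theorem 8 with $\eta=1/r$, Theorem 9 and the Remark. Finally, an $(r,q)$-sufficient system is $(1,q)$-sufficient, so Theorem 2 gives the lower bound $k^{\Omega(1)}$ for all three types. ◀
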